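# OPERATOR-NORM LIMITS OF PIECEWISE-SMOOTH COVARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A covariance matrix of ordered variables can be dense even though each row has only $k$ slope changes. A recent paper estimates piecewise-linear covariance matrices by penalizing masked second differences, and bounds the Frobenius error. We ask how far this theory extends to the operator norm. We first construct a well-conditioned Gaussian example on the unit-spaced grid with $k=7$. For penalties of concavity at most one, every stationary point of the penalized problem, under every tuning, has error at least of order $\min\{1,\sqrt{p/n}\}$ with high probability. We then give a polynomial-time estimator with error $O(k\sqrt{\log p/n})$. This guarantee assumes sub-Gaussian data of known scale, $n\gtrsim\log p$, and a grid with bounded gap ratio. It does not require knowing $k$, and it covers polynomial pieces of any fixed degree. The rate, capped at a constant, is minimax optimal for $k$ between a fixed constant and $p^{1/2-\beta}$, for any fixed $\beta>0$. On the example, the sample size for a given small error falls from order $p$ to order $\log p$.

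## 1 INTRODUCTION

The operator norm controls the eigenvalues, principal subspaces and inverse of a covariance estimate. Without structure, a small error in this norm requires a sample size $n$ proportional to the dimension $p$. If each row has $k$ nonzero entries, thresholding needs only about $k^2\log p$ samples (Bickel & Levina, 2008; Cai & Zhou, 2012).

Anonymous (2027), called the source paper below, considers rows that are piecewise linear rather than sparse. It applies a folded-concave penalty to masked second differences and proves a Frobenius oracle inequality. It also introduces an eigenvalue floor for tasks that use the inverse. This raises two questions. Does that estimator gain anything in operator norm? Can any estimator?

The first answer is negative in the worst case. Suppose one variable has a small constant covariance with a long block of other variables. The resulting ridge is easy to estimate by averaging along it, but a difference penalty charges for it once in every column. Any penalty level that removes the noise also flattens the ridge.

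The second answer is positive, although the argument for sparse matrices fails. That argument bounds the operator norm by the largest $\ell_1$ error of a row. Here a constant error of size $1/\sqrt{np}$ along one row cannot be reliably detected, and its $\ell_1$ norm is already $\sqrt{p/n}$.

We instead use the fact that symmetry makes both rows and columns piecewise linear. We show that the operator norm of such a matrix is controlled by polynomial averages over rectangles, with no logarithmic loss. A linear program turns this into an estimator.

Our contributions are the following.

- **A lower bound for difference penalization.** On one explicit matrix, the source estimator needs order $p$ samples, even with data-dependent tuning. This holds on equally spaced grids throughout the curvature regime of the source paper's theorems (Theorem 5.1).
- **The best possible improvement.** For sub-Gaussian data of known scale, on grids with bounded gap ratio, a polynomial-time estimator attains $k\sqrt{\log p/n}$ once $n\gtrsim\log p$. A lower bound matches this rate, capped at a constant, for $k$ between a constant and $p^{1/2-\beta}$ (Theorems 5.2 and 5.3).
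- **The cost of unknown knots.** In that range, for Gaussian data with $n\ge p$, knowing the knots lowers the worst-case error by a factor at least of order $\sqrt k$ (Proposition 5.5). So the logarithmic selection cost stated in the source paper has no operator-norm counterpart.

## 2 RELATED WORK

**Covariance Estimation in Operator Norm.** Bickel & Levina (2008) and El Karoui (2008) analyze thresholding. The closest result to ours is that of Cai & Zhou (2012). They obtain the minimax rate $k\sqrt{\log p/n}$ for $k$-sparse rows when $p\ge n^b$, $b>1$, and $k\lesssim\sqrt n/(\log p)^{3/2}$. Levina & Vershynin (2012) treat known sparsity patterns, and Al-Ghattas et al. (2024) treat banded and sparse covariance operators. We obtain the Cai–Zhou rate on a larger class, whose entries need not be sparse or decay. Our Theorem 5.3 adapts their lower-bound construction. The main new results are Theorems 4.1, 5.1 and 5.2.

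**Difference Penalties and Piecewise Polynomials.** Squared-error theory on lattices is available for total variation (Hütter & Rigollet, 2016), trend filtering (Sadhanala et al., 2021) and decision trees (Chatterjee & Goswami, 2021). These works bound a different loss. Structure that helps in Frobenius norm need not help in operator norm (Klopp et al., 2019). Zhang et al. (2017) prove lower bounds for separable penalties in regression by placing conflicting demands on the tuning parameter, and Theorem 5.1 follows that strategy.

**Tools.** We use pairwise testing (Birgé, 1983), the labeling relaxation of Kleinberg & Tardos (2002), a dyadic form of the boxing inequality (Gustin, 1960), and maximal functions as regular weights (Coifman & Rochberg, 1980). Inequality (6) is in the spirit of Muckenhoupt's (1972) testing criterion for Hardy operators.

## 3 PROBLEM FORMULATION

We define the model, recall the penalized estimator, and introduce the rectangle averages used by our algorithm.

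### 3.1 Data and the Rowwise Class

We observe $n$ independent copies of a centered vector $x\in\mathbb R^p$ with covariance $\Sigma^\star$, and write $S=n^{-1}\sum_r x_rx_r^\top$.

**Assumption 3.1.** For every unit vector $u$ and all $s\ge0$, $\mathbb P(|u^\top x|>s)\le2e^{-s^2/\varsigma^2}$.

The variables lie on a grid $m_1<\dots<m_p$ whose largest gap is at most $\Lambda$ times its smallest. Fix a degree $d\ge0$, assume $p\ge d+3$, and let $D$ be the matrix of divided differences of order $d+1$. For $k\ge1$, define
$$\mathcal M_d(k)=\{M=M^\top:\text{ each column of }DM\text{ has at most }k\text{ nonzero entries}\}.$$
Constants $c,C$ depend only on $d$ and $\Lambda$.

The source paper has $d=1$. Its mask omits at most one difference per column, which changes $k$ by at most one. Both of its simulated families have $k$ bounded independently of $p$. The class also contains every symmetric matrix with at most $k/(d+2)$ nonzero entries per row.

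### 3.2 The Penalized Estimator

On the grid $m_i=i$, the masked operator is
$$(L\Sigma)_{(i,j)}=\tfrac12\Sigma_{i-1,j}-\Sigma_{ij}+\tfrac12\Sigma_{i+1,j},\qquad 2\le i\le p-1,\quad j\ne i.$$
The source estimator solves
$$\min_{\Sigma\succeq\delta I}\ \tfrac12\|\Sigma-S\|_{\rm F}^2+\sum_q\rho_\lambda(|(L\Sigma)_q|).\tag{1}$$
The penalty is nondecreasing, concave and differentiable on $(0,\infty)$. It satisfies $\rho_\lambda(0)=0$ and has right derivative $\lambda$ at zero, and $\rho_\lambda(s)+\mu s^2/2$ is convex.

We assume $\mu\le1$. On this grid, that includes the $\ell_1$ penalty, MCP with any $\gamma>1$, and SCAD with any $\gamma>2$. The source paper's theorems require $\mu\|L\|_{\rm op}^2<1$. Rescaling the grid and absorbing the scale into the penalty preserves this product, and $\|L\|_{\rm op}\ge1$ at unit spacing for $p\ge7$. Our assumption therefore covers that regime on every equally spaced grid.

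### 3.3 Cells and Rectangle Averages

Extend the grid to $\mathbb N=\{1,2,\dots\}$ by repeating its last gap, and extend matrices by zero. Let $P$ be the least power of two with $P\ge p$, and put $\Omega=\{1,\dots,P\}^2$.

A *cell* is a point $z=(i,j)\in\mathbb N^2$. Its *window* is $\{i,\dots,i+d\}\times\{j,\dots,j+d\}$, and $\langle A\rangle_z$ is the mean of $A$ over that window. A *dyadic rectangle* $Q=I\times J$ is a product of two dyadic intervals, possibly of different lengths.

Let $\mathcal H$ be the space of functions $(i,j)\mapsto h(m_i,m_j)$, where $h$ is a polynomial of degree at most $d$ in each variable. Any values on a window have a unique interpolant in $\mathcal H$. Let $\|h\|_Q$ be the maximum of $|h|$ over the windows of the cells in $Q$, and set
$$N_h(Q)=\|h\|_Q\sqrt{|Q|}.$$
There is an integer $C_1=C_1(d,\Lambda)\ge1$ such that, for $h\in\mathcal H$ and $I\subset I'$,
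$$\|h\|_{I'\times J}\le C_1\Big(\frac{|I'|}{|I|}\Big)^d\|h\|_{I\times J},\qquad \sum_{z\in Q}\langle h^2\rangle_z\ge\frac{|Q|\,\|h\|_Q^2}{C_1}.\tag{2}$$
The first bound also holds in the second variable. Appendix A verifies both.

With products taken entrywise, define
$$\|Z\|_\square=\max\Big\{|R|^{-1/2}\Big|\sum_{z\in R}\langle Z\varphi\rangle_z\Big|:\ R\subset\Omega\text{ dyadic},\ \varphi\in\mathcal H,\ \|\varphi\|_R\le1\Big\}.$$

## 4 LP-BASED ALGORITHM

The algorithm takes $S$ and a level $t>0$, and assigns a mixture of polynomials to each cell. Set $T=6C_1t$ and $C_0=120C_1$.

**Labels.** For each $z\in\Omega$, interpolate $S$ on the window of $z$. Take a $(t/P)$-net, in $\|\cdot\|_\Omega$, of the ball of radius $C_1^2P^{2d}(d+1)^2t$ around this interpolant. The union $\mathcal F\subset\mathcal H$ of these nets is the set of *labels*. Rounding values at interpolation nodes gives $|\mathcal F|\le P^2(CP^{2d+1})^{(d+1)^2}$.

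**Clipped tests.** The children of a dyadic rectangle are obtained by halving every side of length greater than one. Let $\mathcal T(Q)$ consist of $Q$ and its descendants.

For a function $\psi$ on cells, define $[\psi]_R$ recursively. Take $\psi(z)$ if $R=\{z\}$, and otherwise take the sum of $[\psi]_{R'}$ over the children $R'$. Then clip the result to $[-T\sqrt{|R|},T\sqrt{|R|}]$.

For dyadic $Q\subset\Omega$ and labels $f,g$ with $N_{f-g}(Q)\ge T$, put
$$\psi_{f,g}(z)=\Big\langle\Big(S-\frac{f+g}2\Big)\frac{f-g}{\|f-g\|_Q}\Big\rangle_z.$$
The label $f$ is *rejected on $Q$* if $[\psi_{f,g}]_Q<0$ for some such $g$.

**The linear program.** An *edge* is an ordered pair $e=(z,z')$ of adjacent cells. It is horizontal if they share a row and vertical if they share a column. Write $e\subset Q$ if both cells lie in $Q=I\times J$. Set $\omega_Q(e)=1/|I|$ for horizontal edges and $\omega_Q(e)=1/|J|$ for vertical ones.

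The variables are $\kappa$ and nonnegative numbers $\pi_f(z)$ and $y_f(e)$, for $f\in\mathcal F$, $z\in\Omega$ and $e\subset\Omega$. Minimize $\kappa$ subject to
$$\sum_f\pi_f(z)=1,\qquad y_f(z,z')\ge\pi_f(z)-\pi_f(z'),\qquad \sum_f\sum_{e\subset\ell}y_f(e)\le\kappa,\tag{3}$$
where $\ell$ ranges over the rows and columns of $\Omega$. In addition, whenever $f$ is rejected on $Q$, require
$$\frac1{|Q|}\sum_{z\in A}\pi_f(z)\le C_0\sum_{\substack{e=(z,z')\subset Q\\ z\in A}}\omega_Q(e)\big(y_f(e)+\pi_f(z)\mathbf 1\{z'\notin A\}\big)\quad\text{for all }A\subset Q.\tag{4}$$

As a function of $A$, the right side of (4) minus the left side is a linear term plus a directed cut function with nonnegative capacities. A minimum cut therefore finds a violated constraint if one exists. The ellipsoid method then solves the program in polynomial time (Grötschel et al., 1981).

Set $\widetilde\Sigma_{ij}=\sum_f\pi_f(i,j)f(i,j)$ for $i,j\le p$. The estimator $\widehat\Sigma_{\rm LP}$ symmetrizes $\widetilde\Sigma$ and replaces its negative eigenvalues by zero. If the program is infeasible, it returns zero. For fixed $d$ and $\Lambda$, the number of arithmetic operations is polynomial in $p$.

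**Theorem 4.1 (Deterministic guarantee).** *If $M\in\mathcal M_d(k)$ and $\|S-M\|_\square\le t$, then the program is feasible and*
$$\|\widetilde\Sigma-M\|_{\rm op}\le Ckt.\tag{5}$$

Taking $S=0$ and applying the theorem to both $M$ and $0$ gives
$$\|M\|_{\rm op}\le Ck\,\|M\|_\square\qquad\text{for all }M\in\mathcal M_d(k).\tag{6}$$
This plays the role of the inequality $\|M\|_{\rm op}\le k\max_{ij}|M_{ij}|$ for symmetric matrices with $k$-sparse rows.

## 5 STATISTICAL PROPERTIES

We first show what the penalized estimator cannot do, and then determine the optimal rate. Proofs are in Appendix B.

### 5.1 A Lower Bound for the Penalized Estimator

Let $p\ge7$, $\ell=\min\{n,p-6\}$ and $B=\{7,\dots,\ell+6\}$. Define
$$\Sigma^\star=I-\tfrac12e_1e_1^\top+aH,\qquad H=e_4\mathbf 1_B^\top+\mathbf 1_Be_4^\top,\qquad a=\frac1{15\sqrt n}.\tag{7}$$
This matrix belongs to $\mathcal M_1(7)$, and its eigenvalues lie in $[1/2,16/15]$.

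**Theorem 5.1 (No tuning helps).** *Let $m_i=i$ and $x\sim N(0,\Sigma^\star)$, with $\Sigma^\star$ as in (7). With probability at least $1-C/\ell$, the following holds simultaneously for all $\lambda,\delta\ge0$ and all penalties of Section 3.2 with $\mu\le1$. Every first-order stationary point $\widehat\Sigma$ of (1) satisfies*
$$\|\widehat\Sigma-\Sigma^\star\|_{\rm op}\ge c\sqrt{\ell/n}.$$

Since the statement is simultaneous, it covers cross-validation and tuning with knowledge of $\Sigma^\star$. For $p\le n$, the bound has the same order as the error of $S$ itself.

### 5.2 The Minimax Rate

**Theorem 5.2 (Upper bound).** *Suppose Assumption 3.1 holds, $\Sigma^\star\in\mathcal M_d(k)$, $0<\eta<1$ and $n\ge\log(p/\eta)$. Take $t=C'\varsigma^2\sqrt{\log(p/\eta)/n}$ for a suitable constant $C'=C'(d,\Lambda)$. Then, with probability at least $1-\eta$,*
$$\|\widehat\Sigma_{\rm LP}-\Sigma^\star\|_{\rm op}\le C\varsigma^2k\sqrt{\frac{\log(p/\eta)}n}.$$

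No condition is placed on the spacing of the knots, the sizes of the slope changes, or the alignment of knots across rows.

**Theorem 5.3 (Lower bound for all estimators).** *Let $k\ge2(d+2)$. For every estimator $\widehat\Sigma$ there is $\Sigma^\star\in\mathcal M_d(k)$, with spectrum in $[3/4,5/4]$, such that under Gaussian sampling, with probability at least $1/7$,*
$$\|\widehat\Sigma-\Sigma^\star\|_{\rm op}\ge c\min\Big\{1,\ k\sqrt{\frac{\log(1+p/k^2)}n}\Big\}.$$

Consider all distributions with $\varsigma=2$ and $\Sigma^\star\in\mathcal M_d(k)$. Let $\mathfrak R$ be the infimum of the operator-norm errors that one estimator can guarantee over this class with probability $9/10$.

**Corollary 5.4.** *If $\beta>0$ and $2(d+2)\le k\le p^{1/2-\beta}$, then for every $n$,*
$$\mathfrak R\asymp\min\{1,\ k\sqrt{\log p/n}\},$$
*with constants depending only on $d$, $\Lambda$ and $\beta$.*

### 5.3 The Cost of Unknown Knots

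Let $\mathcal U$ be the space of symmetric $M$ with $\operatorname{supp}(DM)\subset\operatorname{supp}(D\Sigma^\star)$. Let $\Pi_{\mathcal U}$ be the Frobenius projection onto it.

**Proposition 5.5.** *If $x\sim N(0,\Sigma^\star)$, $\Sigma^\star\in\mathcal M_d(k)$ and $n\ge p$, then*
$$\mathbb E\|\Pi_{\mathcal U}S-\Sigma^\star\|_{\rm op}\le C\|\Sigma^\star\|_{\rm op}\sqrt{k\log p/n}.$$

For example, take $k\asymp p^{1/3}$ and $n\ge p$. By Theorem 5.3, every estimator loses a factor at least of order $p^{1/6}$ to this oracle on some matrix in the class.

## 6 CONCLUSION

In the range of Corollary 5.4, matrices with $k$ slope changes per row have the same operator-norm rate as matrices with $k$ nonzero entries per row. Masked difference penalization with $\mu\le1$ can need order $p$ samples where order $\log p$ suffice.

Three questions remain. Our bounds do not determine the logarithmic factor when $k=p^{1/2-o(1)}$. The upper bound does not cover grids with unbounded gap ratio. Finally, the linear program has a running time of high polynomial degree and has not been implemented, so a practical method with the same guarantee is still needed.

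## REFERENCES

O. Al-Ghattas, J. Chen, D. Sanz-Alonso, and N. Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109, 2024.

Anonymous. Covariance estimation with piecewise-smooth regularization. Under review at ICLR, 2027.

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 36, 2008.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.*, 40, 2012.

S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 49, 2021.

R. R. Coifman and R. Rochberg. Another characterization of BMO. *Proc. Amer. Math. Soc.*, 79, 1980.

N. El Karoui. Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.*, 36, 2008.

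M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

W. Gustin. Boxing inequalities. *J. Math. Mech.*, 9, 1960.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49, 2002.

O. Klopp, Y. Lu, A. B. Tsybakov, and H. H. Zhou. Structured matrix estimation and completion. *Bernoulli*, 25, 2019.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 153, 2012.

B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 44, 1972.

V. Sadhanala, Y.-X. Wang, A. J. Hu, and R. J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758, 2021.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

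Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 11, 2017.

## A PROOF OF THEOREM 4.1

We verify (2), prove three lemmas, and then combine them.

*Verification of (2).* The case $d=0$ is trivial. Otherwise the windows over $I$ span $|I|+d$ indices. Choose $d+1$ of them as interpolation nodes, at spacing $\lceil|I|/d\rceil$. Because the gap ratio is bounded, the Lagrange polynomials are $O((|I'|/|I|)^d)$ on the windows over $I'$. This gives the first bound.

On the windows over $I$, their increments between consecutive indices are $O(1/|I|)$. Applying this in both variables shows that $|h|\ge\|h\|_Q/2$ on at least $c|Q|$ points around a maximizer. This gives the second bound. □

Put $\epsilon_0=1/(24C_1)$, so that $C_0=5/\epsilon_0$. A set $E$ of cells *fills* a dyadic rectangle $Q$ if $Q\setminus E$ can be covered by members $R$ of $\mathcal T(Q)$ with
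$$\sum_R\sqrt{|R|}\le\epsilon_0\sqrt{|Q|}.$$
In that case $|Q\setminus E|\le\epsilon_0^2|Q|$. If $E$ does not fill $Q$, then no subset of $E$ does.

Let $\operatorname{per}_Q(E)$ be the sum of $\omega_Q(e)$ over edges $e=(z,z')\subset Q$ with $z\in E$ and $z'\notin E$.

**Lemma A.1 (Isoperimetry).** *If $E$ does not fill $Q$, then $|E\cap Q|/|Q|\le C_0\operatorname{per}_Q(E)$.*

*Proof.* Suppose $E$ has density $\theta$ in a rectangle $R$. Draw two independent uniform cells of $R$. If exactly one lies in $E$, then the row of the first or the column of the second contains a boundary edge within $R$. Hence
$$2\theta(1-\theta)\le\operatorname{per}_R(E).$$
This proves the lemma when $E^c$ has density at least $1/8$ in $Q$.

Otherwise, take the maximal $R\in\mathcal T(Q)$ in which $E^c$ has density at least $1/8$. They are disjoint and cover $Q\setminus E$. By maximality, that density is below $1/2$ in each, so $\operatorname{per}_R(E)\ge1/5$.

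Write $Q=I\times J$ and $R=I'\times J'$. If $R$ contains a horizontal edge, then $|J'|>1$. So $J$ was halved at every step from $Q$ to $R$, and $|J'|/|J|\le|I'|/|I|$. It follows that $\omega_Q(e)\ge\sqrt{|R|/|Q|}\,\omega_R(e)$ for horizontal $e\subset R$. The same holds for vertical edges. Therefore
$$\operatorname{per}_Q(E)\ge\tfrac15\sum_R\sqrt{|R|/|Q|}>\epsilon_0/5=1/C_0.\qquad\square$$

Now fix $M$ as in the theorem. For $z\in\Omega$, let $g_z\in\mathcal H$ interpolate $M$ on the window of $z$.

Testing on single cells gives $|S_{ij}-M_{ij}|\le(d+1)^2t$. By (2), $g_z$ lies in the ball used to construct the labels at $z$. Round $g_z$ to a nearest label, breaking ties by a fixed order. Let $E_g$ be the set of cells that receive label $g$. These sets partition $\Omega$.

Adjacent cells have the same interpolant unless one of the $d+1$ differences spanning their two windows is nonzero. Extension by zero adds at most $d+1$ nonzero differences to each row or column. So each row and column of $\Omega$ has at most
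$$k'=(d+1)(k+d+1)$$
label changes.

For $z\in E_g$, let $Y_z=S-g$ on the window of $z$. There $Y_z$ differs from $S-M$ by at most $t/P$. Hence, for dyadic $R\subset\Omega$ and $\varphi\in\mathcal H$ with $\|\varphi\|_R\le1$,
$$\Big|\sum_{z\in R}\langle Y_z\varphi\rangle_z\Big|\le t\sqrt{|R|}+t|R|/P\le2t\sqrt{|R|}.\tag{8}$$

**Lemma A.2 (The tests are correct).** *Suppose $E_g$ fills $Q\subset\Omega$. Then $g$ is not rejected on $Q$, and every label $f$ with $N_{f-g}(Q)\ge T$ is rejected on $Q$.*

*Proof.* The map $\psi\mapsto[\psi]_Q$ is odd and nondecreasing. Since clipping is 1-Lipschitz, changing $\psi$ inside one $R\in\mathcal T(Q)$ changes $[\psi]_Q$ by at most $2T\sqrt{|R|}$. As $\psi_{g,f}=-\psi_{f,g}$, it suffices to show that $[\psi_{f,g}]_Q<0$ whenever $N_{f-g}(Q)\ge T$.

Put $\varphi=(f-g)/\|f-g\|_Q$, and define on all of $Q$
$$\psi'(z)=\langle Y_z\varphi\rangle_z-\frac{T}{2\sqrt{|Q|}}\langle\varphi^2\rangle_z.$$
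By (8), $|\sum_{z\in R}\psi'(z)|\le(2t+T/2)\sqrt{|R|}\le T\sqrt{|R|}$ for every $R\in\mathcal T(Q)$. So $\psi'$ is never clipped. By (2) and (8),
$$[\psi']_Q\le\big(2t-T/(2C_1)\big)\sqrt{|Q|}=-t\sqrt{|Q|}.$$

For $z\in E_g\cap Q$,
$$\psi_{f,g}(z)=\langle Y_z\varphi\rangle_z-\tfrac12\|f-g\|_Q\langle\varphi^2\rangle_z\le\psi'(z).$$
Replace $\psi_{f,g}$ by $\psi'$ on the rectangles covering $Q\setminus E_g$. The result is at most $\psi'$ on all of $Q$. Thus
$$[\psi_{f,g}]_Q\le(-t+2T\epsilon_0)\sqrt{|Q|}=-\tfrac t2\sqrt{|Q|}<0.\qquad\square$$

The next lemma is the main step. It passes from rectangles to arbitrary test vectors, without losing a factor for the number of scales or aspect ratios.

Set $\sigma=1/(8d+4)$ and $1/\alpha=1/2+\sigma$, so that $1<\alpha<2$. For a finitely supported unit vector $u\ge0$ and a dyadic interval $I$, define
$$U(I)=\sup_{I'\supset I\text{ dyadic}}\Big(\frac1{|I'|}\sum_{i\in I'}u_i^\alpha\Big)^{1/\alpha},\qquad U_i=U(\{i\}),\qquad\bar U(I)=\sqrt{|I|}\,U(I).$$
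The definition gives $u_i\le U_i$, $\sum_{i\in I}u_i\le|I|U(I)$, and $U(I)\le U_i$ for $i\in I$. For $I\subset I'$ it also gives $U(I')\le U(I)\le(|I'|/|I|)^{1/\alpha}U(I')$, that is,
$$(|I'|/|I|)^{-\sigma}\le\bar U(I')/\bar U(I)\le(|I'|/|I|)^{1/2}.\tag{9}$$
The dyadic maximal operator is bounded on $\ell^{2/\alpha}$, so $\sum_iU_i^2\le C$. Define $V(J)$, $V_j$ and $\bar V(J)$ in the same way from a second such vector $v$.

**Lemma A.3 (Weighted inequality).** *Let $h\in\mathcal H$. Let $w\ge0$ on cells and $\gamma\ge0$ on edges be finitely supported. Assume:*

*(H1) $w(z)-w(z')\le\gamma(z,z')$ for every edge;*

*(H2) $|Q|^{-1}\sum_{z\in Q}w(z)\le C_0\sum_{e\subset Q}\omega_Q(e)\gamma(e)$ for every dyadic $Q\subset\mathbb N^2$ with $N_h(Q)\ge T$.*

*Then*
$$\sum_{i,j}|h(i,j)|\,w(i,j)\,u_iv_j\le CT\Big(\sum_iU_i^2\sum_{e\subset\text{row }i}\gamma(e)+\sum_jV_j^2\sum_{e\subset\text{column }j}\gamma(e)\Big).$$

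*Proof.* Assume $h\ne0$ and write $N=N_h$, which is then positive. By (2), doubling one side of a rectangle multiplies $N$ by a factor in $[\sqrt2,C_2]$, where $C_2=2^{d+1/2}C_1$.

Call a dyadic $Q=I\times J$ *admissible* if $T\le N(Q)\le C_2^2T$ and both of the following hold:

(a) $|J|=1$ or $\bar V(J)\le\bar U(I)$;

(b) $|I|=1$ or $\bar U(I)\le2\bar V(J)$.

*Step 1: admissible rectangles cover the support of $w$.* Let $w(z)>0$. A single cell contains no edges, so (H2) forces $N(\{z\})<T$.

We walk through dyadic rectangles containing $z$. Start with $|I|=1$ and the shortest $J$ for which $N\ge T$. While $|J|>1$, halve $J$ if this keeps $N\ge T$, and otherwise double $I$.

At the start, and just before each doubling of $I$, we have $N<C_2T$. So $N$ stays in $[T,C_2^2T]$. The walk reaches $|J|=1$, because doubling $I$ increases $N$ geometrically.

Stop at the first rectangle satisfying (a). If it is the initial one, then $|I|=1$. Otherwise its predecessor had $\bar U/\bar V<1$, and by (9) one step multiplies this ratio by at most $\sqrt2$. In both cases (b) holds.

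*Step 2: one admissible rectangle.* Let $a_i$ be the total of $\gamma$ over the edges in row $i$ of $Q$. Let $b_j$ be the total in column $j$ of $Q$. Write $\bar a$ and $\bar b$ for their means over $I$ and $J$.

By (H1), $w(i,j)\le w(i',j')+a_i+b_{j'}$ for any two cells of $Q$. Averaging over $(i',j')$ and using (H2) gives
$$w(i,j)\le a_i+C(\bar a+\bar b).$$
Also $|h|\le CT/\sqrt{|Q|}$ on $Q$. The listed properties of $U$ and $V$ now give
$$\sum_{(i,j)\in Q}|h|\,w\,u_iv_j\le CT\Big(\frac{\bar V(J)}{\sqrt{|I|}}\sum_{i\in I}a_iU_i+\frac{\bar U(I)}{\sqrt{|J|}}\sum_{j\in J}b_jV_j\Big).$$
If $|J|=1$, all $a_i$ vanish. If $|I|=1$, all $b_j$ vanish. So (a) and (b) bound the right side by
$$CT\Big(U(I)\sum_{i\in I}a_iU_i+V(J)\sum_{j\in J}b_jV_j\Big).\tag{10}$$

*Step 3: overlaps are summable.* Fix a cell $(i,j)$. We claim that, summing over the admissible rectangles $I\times J$ containing it,
$$\sum U(I)\le CU_i,\qquad\sum V(J)\le CV_j.\tag{11}$$
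Since $N$ grows geometrically, only $O(1)$ of these rectangles have any given $|I|$, or any given $|J|$. We may therefore discard those with a side of length one. The rest satisfy $\bar V(J)\le\bar U(I)\le2\bar V(J)$.

Among the rest, let $I\times J$ have the shortest $I$. Let $I'\times J'$ be another, with $|I'|=2^r|I|$. We show that
$$U(I')\le C2^{-r/4}U(I).\tag{12}$$
If $J'\supset J$, the bounds on $N$ force $r=O(1)$, and (12) follows from $U(I')\le U(I)$. If $J'\subset J$, then (2) gives
$$T\le N(I'\times J')\le C_12^{r(d+1/2)}(|J'|/|J|)^{1/2}\,C_2^2T.$$
Hence $|J|/|J'|\le C2^{r(2d+1)}$. Using (9) and $(2d+1)\sigma=1/4$,
$$\bar U(I')\le2\bar V(J')\le2(|J|/|J'|)^\sigma\bar V(J)\le C2^{r/4}\bar U(I).$$
Dividing by $\sqrt{|I'|}$ gives (12). Summing over $r$ proves the first bound in (11). The second follows by exchanging the two variables.

Finally, sum (10) over all admissible rectangles. For each edge, apply (11) at its first endpoint. Step 1 then gives the lemma. □

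*Proof of Theorem 4.1.* We first show feasibility. Take $\pi_f=\mathbf 1_{E_f}$ and $y_f(z,z')=\mathbf 1\{z\in E_f,\ z'\notin E_f\}$. These satisfy (3) with $\kappa=2k'$.

If $f$ is rejected on $Q$, then $E_f$ does not fill $Q$, by Lemma A.2. Neither does $A\cap E_f$, for any $A\subset Q$. Lemma A.1 applied to $A\cap E_f$ gives (4). So the program is feasible, with optimal value at most $2k'$.

Now let $(\pi,y)$ be optimal, extended by zero outside $\Omega$. For labels $f,g$, set
$$w_{f,g}=\pi_f\mathbf 1_{E_g},\qquad\gamma_{f,g}(z,z')=\mathbf 1\{z\in E_g\}\big(y_f(z,z')+\pi_f(z)\mathbf 1\{z'\notin E_g\}\big).$$
Condition (H1) follows from (3). To check (H2) with $h=f-g$, let $N_h(Q)\ge T$.

- If $E_g$ fills $Q$, then $Q\subset\Omega$, since any other dyadic rectangle has at least half its cells outside $\Omega$. By Lemma A.2, $f$ is rejected on $Q$. Constraint (4) with $A=E_g\cap Q$ is then (H2).
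- If $E_g$ does not fill $Q$, neither does any level set $\{w_{f,g}>s\}$ with $s>0$. Integrating Lemma A.1 over $s$ and using (H1) gives (H2).

Next we total the edge weights. For an edge starting in $\Omega$, the sum $\sum_{f,g}\gamma_{f,g}(e)$ equals $\sum_fy_f(e)$, plus one if $e$ changes the true label or leaves $\Omega$. It vanishes on all other edges. Its total along any row or column is thus at most $4k'+1$.

For $i,j\le p$,
$$|\widetilde\Sigma_{ij}-M_{ij}|\le t/P+\sum_{f,g}|(f-g)(i,j)|\,w_{f,g}(i,j).$$
The weights $U,V$ do not depend on $(f,g)$. Summing Lemma A.3 over all pairs gives, for unit vectors $u,v\ge0$ in $\mathbb R^p$,
$$\sum_{i,j}|\widetilde\Sigma_{ij}-M_{ij}|\,u_iv_j\le t+CT(4k'+1)\Big(\sum_iU_i^2+\sum_jV_j^2\Big)\le Ckt.$$
This proves (5). □

## B PROOF OF STATISTICAL PROPERTIES

### B.1 Proof of Theorem 5.1

Let $\varepsilon\le1/10$ be a small absolute constant. Put $r=\sqrt{\ell/n}\le1$ and $Z=S-\Sigma^\star$. We may assume $\ell\ge8$, since the statement is otherwise vacuous for large $C$.

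*The event.* Consider
$$\|Z_{BB}\|_{\rm F}\ge\frac{\ell}{2\sqrt n},\qquad|Z_{11}|\le r,\qquad|\langle Z,H\rangle|\le\frac{\varepsilon\ell}{\sqrt n}.\tag{13}$$
The coordinates in $B$ are independent standard Gaussians. For distinct $i,j,j'\in B$,
$$\mathbb ES_{ij}^2=1/n,\qquad\operatorname{Var}(S_{ij}^2)\le C/n^2,\qquad\operatorname{Cov}(S_{ij}^2,S_{ij'}^2)=2/n^3.$$
Entries with disjoint index pairs are independent. Since $\ell\le n$, the sum $\sum_{i\ne j\in B}S_{ij}^2$ has mean $\ell(\ell-1)/n$ and variance at most $C\ell^2/n^2$.

Also $\operatorname{Var}Z_{11}\le1/n$ and $\operatorname{Var}\langle Z,H\rangle\le C\ell/n$. By Chebyshev's inequality, (13) holds with probability at least $1-C/(\varepsilon^2\ell)$.

Work on this event. Suppose that, for some penalty and tuning, a stationary point has error $\Delta=\widehat\Sigma-\Sigma^\star$ with $\|\Delta\|_{\rm op}\le\varepsilon r$. Stationarity gives
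$$Z-\Delta=L^*\xi-W,\qquad W\succeq0,\qquad W(\widehat\Sigma-\delta I)=0,\tag{14}$$
where $\xi$ is a subgradient of the penalty and $L^*$ is the adjoint on symmetric matrices.

Concavity gives $|\xi_q|\le\lambda$, so every entry of $L^*\xi$ is at most $2\lambda$ in absolute value. Since $\mu\le1$,
$$\xi_q\operatorname{sign}\big((L\widehat\Sigma)_q\big)\ge\lambda-|(L\widehat\Sigma)_q|\qquad\text{whenever }(L\widehat\Sigma)_q\ne0.\tag{15}$$

*Step 1: the eigenvalue floor has little effect.* The matrix $\Sigma^\star$ has eigenpair $(1/2,e_1)$, and its other eigenvalues are at least $14/15$. So the smallest eigenvalue of $\widehat\Sigma$ is simple and at most $1/2+\varepsilon$. Let $\zeta$ be a corresponding unit eigenvector. By (14), $W=\nu\zeta\zeta^\top$ with $\nu\ge0$.

Restricting the eigenvector equation to coordinates $2,\dots,p$ gives $\|\zeta_{2:p}\|\le3\varepsilon$. In particular $\zeta_1^2\ge1/2$. The $(1,1)$ entry of (14) then gives $\nu\le4(\lambda+r)$. Thus $W$ with its first row and column removed has Frobenius norm at most
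$$36\varepsilon^2(\lambda+r).\tag{16}$$

*Step 2: removing the noise forces $\lambda$ to be large.* Take Frobenius norms of (14) on $B\times B$. By (13) and (16),
$$\frac\ell{2\sqrt n}\le\frac{\varepsilon\ell}{\sqrt n}+2\lambda\ell+36\varepsilon^2(\lambda+r).$$
For small $\varepsilon$, this gives $\lambda\ge1/(5\sqrt n)=3a$.

*Step 3: such a $\lambda$ cannot preserve the ridge.* On $\mathcal Q=\{3,4,5\}\times B$, the vector $LH$ takes the values $\frac12,-1,\frac12$, and $L\Sigma^\star=aLH$. The $\ell_1$ norm of $LH$ is $2\ell$ on $\mathcal Q$ and at most $2$ elsewhere.

Each stencil has squared Euclidean norm $3/2$, so
$$\sum_{q\in\mathcal Q}(L\Delta)_q^2\le\tfrac92\varepsilon^2r^2.$$
Hence at most $C\varepsilon^2\ell$ coordinates of $\mathcal Q$ have $|(L\Delta)_q|\ge a/2$. At every other coordinate of $\mathcal Q$, the value $(L\widehat\Sigma)_q$ has the sign of $(LH)_q$ and magnitude at most $3a/2\le\lambda/2$. By (15), for small $\varepsilon$,
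$$\langle\xi,LH\rangle\ge\lambda\ell-C\varepsilon^2\lambda\ell-2\lambda\ge\lambda\ell/2.$$

On the other hand, $H$ vanishes in its first row and column. By (13), (14), (16) and Step 2,
$$\langle\xi,LH\rangle=\langle Z-\Delta+W,H\rangle\le\frac{3\varepsilon\ell}{\sqrt n}+36\varepsilon^2\sqrt{2\ell}\,(\lambda+r)\le C\varepsilon\lambda\ell.$$
For small $\varepsilon$ these bounds contradict each other. The event (13) does not involve the penalty or its tuning, so the conclusion holds simultaneously. □

### B.2 Proof of Theorem 5.2

Fix a dyadic $R=I\times J\subset\Omega$. Expand $\varphi$ in the product Lagrange basis used to verify (2). If $\|\varphi\|_R\le1$, its $(d+1)^2$ coefficients are at most one in absolute value.

For each basis element, the sum defining $\|S-\Sigma^\star\|_\square$ has the form $u^\top(S-\Sigma^\star)v$. Here $u,v$ are deterministic, with $\|u\|\le C\sqrt{|I|}$ and $\|v\|\le C\sqrt{|J|}$. Over all $R$ there are at most $Cp^2$ such pairs.

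By Assumption 3.1, $(u^\top x)(v^\top x)$ has sub-exponential norm at most $C\varsigma^2\|u\|\|v\|$. Bernstein's inequality and a union bound give $\|S-\Sigma^\star\|_\square\le t$ with probability at least $1-\eta$.

Now apply Theorem 4.1. Symmetrization does not increase the error. Since $\Sigma^\star\succeq0$, removing negative eigenvalues at most doubles it. □

### B.3 Proofs of Theorem 5.3 and Corollary 5.4

We use the row-by-row mixture argument of Cai & Zhou (2012). Set
$$s=\min\Big\{\Big\lfloor\frac k{d+2}\Big\rfloor-1,\ \Big\lfloor\sqrt{p/3}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac p{3s}\Big\rfloor,\qquad a^2=\min\Big\{\frac1{16s^2},\ \frac{\log(1+b/(2s))}{4n}\Big\}.$$

*The prior.* Choose disjoint index sets $X$ and $Y$. Divide $X$ into $s$ blocks of size $b$, and $Y$ into $s$ blocks of size $2b$. For each pair of an $X$-block and a $Y$-block, draw an independent uniform injection from the first into the second.

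For $i\in X$, let $v_i$ be the indicator vector of its $s$ images. With independent fair bits $\theta_i$, put
$$\Sigma=I+a\sum_{i\in X}\theta_i(e_iv_i^\top+v_ie_i^\top).$$
Each row has at most $s$ nonzero off-diagonal entries, and $as\le1/4$. So $\Sigma\in\mathcal M_d(k)$, with spectrum in $[3/4,5/4]$.

*Testing one bit.* Fix $i$, and condition on $(\theta_{i'},v_{i'})$ for all $i'\ne i$. The images of $i$ are then independent, each uniform on $b+1$ indices of its block.

Let $\Gamma$ be $\Sigma$ with row and column $i$ removed. It is fixed by the conditioning. By the Neumann series, the absolute row sums of $\Gamma^{-1}$ are at most $2$.

For centered Gaussian densities $\phi_0,\phi_1,\phi_2$ whose covariances have spectra in $[3/4,5/4]$, direct integration gives
$$\int\frac{\phi_1\phi_2}{\phi_0}=\det\big(I-\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_2-\Sigma_0)\big)^{-1/2}.$$
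Let $v,v'$ be independent conditional copies of $v_i$. The $\chi^2$ divergence of the sample's law given $\theta_i=1$ from its law given $\theta_i=0$ therefore satisfies
$$1+\chi^2=\mathbb E(1-a^2v^\top\Gamma^{-1}v')^{-n}\le\mathbb E\exp\big(2na^2\langle|\Gamma^{-1}v|,v'\rangle\big).$$
The inequality uses $a^2|v^\top\Gamma^{-1}v'|\le2a^2s\le1/8$.

The vector $|\Gamma^{-1}v|$ has entries at most $2$ and sum at most $2s$. Condition on $v$, and use $e^{\tau y}\le1+(e^{2\tau}-1)y/2$ for $0\le y\le2$ in each block. This gives
$$1+\chi^2\le\exp\big((e^{4na^2}-1)s/b\big)\le e^{1/2}.$$
The total variation distance is thus below $1/2$. Every estimator of $\theta_i$ errs with probability at least $1/4$.

*Reduction to operator norm.* We have $(\Sigma\mathbf 1_Y)_i=as\theta_i$ for $i\in X$. Estimate $\theta_i$ by comparing $(\widehat\Sigma\mathbf 1_Y)_i$ with $as/2$, and let $F$ be the fraction of errors. Since $|Y|=2|X|$,
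$$\|\widehat\Sigma-\Sigma\|_{\rm op}^2\ge a^2s^2F/8.$$
From $\mathbb EF\ge1/4$ and $F\le1$ we get $\mathbb P(F\ge1/8)\ge1/7$. So, for some $\Sigma$ in the support of the prior, the error is at least $as/8$ with probability at least $1/7$.

Finally, $b\ge p/(6s)$ and $s\asymp\min\{k,\sqrt p\}$. Hence $s^2\log(1+b/(2s))\ge ck^2\log(1+p/k^2)$, which proves the theorem.

For the corollary, these Gaussian laws satisfy Assumption 3.1 with $\varsigma=2$, and $\log(1+p/k^2)\ge2\beta\log p$. This gives the lower bound. For the upper bound, use Theorem 5.2 with $\eta=1/10$ when $n\ge k^2\log(10p)$. Otherwise use the zero estimator, whose error is at most $2\varsigma^2$. □

### B.4 Proof of Proposition 5.5

Row $i$ of every matrix in $\mathcal U$ lies in a fixed subspace $\mathcal V_i$ of dimension at most $k+d+1$. Let $(B_r)$ be a Frobenius orthonormal basis of $\mathcal U$. Compare $\mathcal U$ with the larger space of all matrices whose rows lie in the $\mathcal V_i$. For every unit vector $u$,
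$$u^\top\Big(\sum_rB_r^2\Big)u=\sum_j\|\Pi_{\mathcal U}(ue_j^\top)\|_{\rm F}^2\le\sum_{i,j}u_i^2\|\Pi_{\mathcal V_i}e_j\|^2\le k+d+1.$$

For independent standard Gaussians $g_r$, the Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum_rg_rB_r\Big\|_{\rm op}\le\Big(2\log(2p)\Big\|\sum_rB_r^2\Big\|_{\rm op}\Big)^{1/2}.$$
The right side is at most $C\sqrt{k\log p}$.

Let $G,G'$ be independent copies of the $n\times p$ data matrix. Jensen's inequality, followed by the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$, gives
$$\mathbb E\|\Pi_{\mathcal U}(S-\Sigma^\star)\|_{\rm op}\le\frac2n\,\mathbb E\|\Pi_{\mathcal U}(G^\top G')\|_{\rm op}.$$

Given $G$, the coefficients $\langle B_r,G^\top G'\rangle$ are centered Gaussian, with covariance at most $\|\Sigma^\star\|_{\rm op}\|G\|_{\rm op}^2I$. Increasing a Gaussian covariance can only increase the expectation of a norm. So the last display is at most
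$$\frac Cn\,\|\Sigma^\star\|_{\rm op}^{1/2}\,\mathbb E\|G\|_{\rm op}\sqrt{k\log p}.$$
Since $n\ge p$, we have $\mathbb E\|G\|_{\rm op}\le2\sqrt{n\|\Sigma^\star\|_{\rm op}}$. As $\Sigma^\star\in\mathcal U$, the proposition follows. □
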